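# Rates of approximation of a fixed function by Heaviside networks and discrepancy of singular measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $d\ge2$ and $\alpha=\frac12+\frac1{2d}$. A function of finite variation with respect to half-spaces on the unit ball of $\mathbb R^d$ is known to be approximable by $n$ Heaviside units with error $O(n^{-\alpha})$. We determine exactly how slowly one fixed such function can be approximated when the weights are unrestricted. A nonincreasing sequence $a_n\ge0$ bounds the errors of some such function from below in $\mathcal L^p$, $1\le p<\infty$, if and only if $\sum n^{1/d}a_n^2<\infty$. In $\mathcal L^\infty$ the condition is $a_n=o(n^{-\alpha})$. The latter result rests on a dichotomy in discrepancy theory: a probability measure on $\mathbb R^d$ can be approximated on all half-spaces by $n$ weighted points with error $o(n^{-\alpha})$ if and only if it is singular.

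**Keywords:** Neural networks, rates of approximation, $\mathcal G$-variation, discrepancy, singular measures

Šámalová [Sa08, Corollary 1.8] shows that an element of infinite $\mathcal G$-variation can have approximation errors above any prescribed strictly decreasing null sequence. After her Theorem 2.9 she notes that, for finite variation, actual convergence may be faster than the general bounds, and that her results leave out the supremum norm. We take up the question these remarks suggest: which sequences can still be prescribed when the variation is finite?

In Section 1 we review the known rates and state the answer for Heaviside networks. Section 2 gives two ways of replacing a measure by few atoms. In Section 3 we prove that every singular measure beats Matoušek's discrepancy bound. Sections 4 and 5 contain the upper bounds and matching examples, in the supremum norm and in $\mathcal L^p$ respectively. Section 6 applies them to concrete rates and to other sigmoidal functions.

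## 1 Rates of Approximation and $\mathcal G$-variation

Throughout, $d\ge2$, $\alpha=\frac12+\frac1{2d}$, and $B$ is the unit ball of $\mathbb R^d$. Norms in $\mathcal L^p(B)$ use normalized Lebesgue measure. Let $\vartheta$ be the indicator of $[0,\infty)$ and $\mathcal G=\{\pm\vartheta(a\cdot x+b)\}$. Put
$$\|f\|_{\mathcal G}=\inf\{c>0:f\in\operatorname{cl}\operatorname{conv}c\mathcal G\},\qquad e_n(f)_p=\|f-\operatorname{span}_n\mathcal G\|_{\mathcal L^p(B)} .$$
For a finite signed measure $\mu$ on $\mathbb R^d$, let $\|\mu\|$ be its total variation and $\|\mu\|_{\mathcal H}=\sup|\mu(A)|$, the supremum being over closed half-spaces. Its weighted discrepancy is
$$D_n(\mu)=\inf\{\|\mu-\nu\|_{\mathcal H}:\nu\text{ a signed measure on at most }n\text{ points}\}.$$
Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ depend only on $d$ and $p$. Translation by $t$ is denoted by $\tau_t$.

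### 1.1 Known Rates

The results of Maurey, Jones and Barron [Jo92, Ba93] give $e_n(f)_2\lesssim\|f\|_{\mathcal G}n^{-1/2}$. Makovoz [Mk96] raised the exponent to $\alpha$. The same rate holds in the supremum norm [MSX22, Si23], by the following weighted form of Matoušek's theorem.

**Theorem 1.1 (Discrepancy of half-spaces [Mt95])** *Every finite signed measure on $\mathbb R^d$ satisfies $D_n(\mu)\lesssim\|\mu\|\,n^{-\alpha}$.*

This order is attained by the uniform measure on a cube [Al90]. Lower bounds for measures of fractional dimension are given in [BCT22].

Siegel and Xu [SX24] proved that the exponent $\alpha$ is optimal over $\{\|f\|_{\mathcal G}\le1\}$ for networks with bounded outer weights. In such a statement the hard function may change with $n$. Condensation arguments, as in [Go20], give single functions that are hard along a subsequence. We ask for one function that is hard for every $n$.

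### 1.2 Rates for a Fixed Function

**Theorem 1.2 (Individual rates in $\mathcal L^p$)** *Let $1\le p<\infty$. Every $f$ satisfies*
$$\sum_{n\ge1}n^{1/d}e_n(f)_p^2\lesssim\|f\|_{\mathcal G}^2 .$$
*Conversely, let $a_n\ge0$ be nonincreasing with $\sum n^{1/d}a_n^2<\infty$. Then some continuous $f$ of finite variation has $e_n(f)_1\ge a_n$ for all $n\ge1$.*

**Theorem 1.3 (Individual rates in the supremum norm)** *Every $f$ of finite variation satisfies $e_n(f)_\infty=o(n^{-\alpha})$. Conversely, if $0\le a_n=o(n^{-\alpha})$, then some continuous radial $f$ of finite variation has $e_n(f)_\infty\ge a_n$ for all $n\ge1$.*

**Theorem 1.4 (Discrepancy detects singularity)** *Let $\mu$ be a Borel probability measure on $\mathbb R^d$. If $\mu$ is singular with respect to Lebesgue measure, then $n^\alpha D_n(\mu)\to0$. Otherwise $\inf_n n^\alpha D_n(\mu)>0$.*

The new part of Theorem 1.4 is the singular case, which includes measures of full Hausdorff dimension. A relative of Theorem 1.2 is the embedding of ReLU$^k$ variation spaces into Besov spaces with optimal fine index $2$, due to Li and Wang [LW26]. That result concerns smoothness rather than errors of networks.

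### 1.3 Integral Representation

For every $p\in[1,\infty]$, finite variation is equivalent to a representation
$$f(x)=\int_{S^{d-1}\times[-1,1]}\vartheta(a\cdot x+b)\,d\mu(a,b)\quad\text{for a.e. }x\in B,\tag{1.1}$$
and $\|f\|_{\mathcal G}$ is the least possible $\|\mu\|$ (compare [Sa08, Theorems 2.8 and 3.4]). One direction follows from weak\* compactness, since a unit depends continuously on $(a,b)$ in $\mathcal L^1(B)$. The other follows from the Vapnik–Chervonenkis uniform law of large numbers.

We put (1.1) in a convenient form. Write $x=(x',x_d)$ and
$$A_x=\{z:z_d\le x'\cdot z'+x_d\},\qquad S\mu(x)=\mu(A_x),\qquad X=\{|x'|\le1,\ |x_d|\le d\}.$$
Split the parameters in (1.1) according to the position and sign of the largest coordinate of $a$ in modulus. After a signed permutation of coordinates, the units of one part are $\vartheta(x_d+a'\cdot x'+b)$, with parameters in $[-\sqrt d,\sqrt d]$. Substitute $z_i=\frac12+\frac{a_i}{4d}$ for $i<d$ and $z_d=\frac12-\frac b{4d}$.

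Thus $f$ is a sum of $2d$ functions $S\mu$, each composed with a fixed invertible affine map taking $B$ into $X$. Here $\mu$ lives on $[0,1)^d$ and $\|\mu\|\le\|f\|_{\mathcal G}$. For upper bounds it therefore suffices to estimate
$$E_n(\mu)_p=\inf\{\|S(\mu-\nu)\|_{\mathcal L^p(X)}:\nu\text{ a signed measure on at most }n\text{ points}\}.$$
We allow any real $n>0$ here. Note that
$$\|S(\delta_z-\delta_w)\|_{\mathcal L^p(X)}\lesssim|z-w|^{1/p}.\tag{1.2}$$

## 2 Reducing the Number of Units

### 2.1 Pruning by Partial Colouring

A *$\delta$-net for $\rho$* is a family of half-spaces such that every half-space is within $\delta$ of a member in the distance $\rho(A\triangle A')$. We use two known facts.

* **Packing** ([Ha95], [Mt99, Lemma 5.14]). For $0<\delta\le1$, every finitely supported probability measure has a $\delta$-net of size at most $C\delta^{-d}$.
* **Partial colouring** [LM15]. Let $v_j\in\mathbb R^m$ and $t_j\ge0$ satisfy $\sum_je^{-t_j^2/16}\le m/16$. Then some $y\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|y\cdot v_j|\le t_j|v_j|$ for all $j$.

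The next proof follows the chaining of [Mt95] and the treatment of unequal weights in [Si23], with additional constraints.

**Lemma 2.1 (Pruning)** *Let $\rho$ be a finitely supported probability measure on $\mathbb R^d$, let $n\ge2$, and let $W$ be a space of functions of dimension at most $n$. In each of the following cases there is a probability measure $\nu$, on at most $1000n$ points of $\operatorname{supp}\rho$, such that $\rho-\nu$ annihilates $W$ and the stated bounds hold.*

*(i) Given a map $\Phi$ from $\operatorname{supp}\rho$ to a Hilbert space with $\|\Phi\|\le K$,*
$$\|\rho-\nu\|_{\mathcal H}\lesssim n^{-\alpha},\qquad\Big\|\int\Phi\,d(\rho-\nu)\Big\|\lesssim Kn^{-1/2}.$$

*(ii) Given $0<\eta\le\frac12$, $\delta=\eta n^{-1/d}$, and a $\delta$-net $A_1,\dots,A_J$ for $\rho$ with $J\lesssim\delta^{-d}$,*
$$\|\rho-\nu\|_{\mathcal H}^2\lesssim\frac{\log(1/\eta)}n\Big(\delta+\frac{\Lambda+\log n}n\Big),\qquad\text{where }\Lambda=\sum_j\operatorname{dist}_{\mathcal L^2(\rho)}(1_{A_j},W)^2 .$$

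**Proof:** Start from $\nu=\rho$ and repeat the following step while $\nu$ has $N>1000n$ atoms. The $m=\lfloor N/2\rfloor$ lightest atoms $z_i$ have weights $w_i\le2/N$. Replace these weights by $w_i(1+y_i)$, where $y$ is a partial colouring, and call the result $\nu'$. Changing the sign of $y$ if necessary, we remove at least $N/10$ atoms.

Imposing a function $g$ with threshold $t$, through the vector $(w_ig(z_i))_i$, gives
$$\Big|\int g\,d(\nu'-\nu)\Big|\le t\sqrt{2/N}\,\|g\|_{\mathcal L^2(\nu)}.\tag{2.1}$$
Put $N_0=N/1000$. For a family of at most $M$ functions, the *standard threshold* is $(32\log_+(M/N_0))^{1/2}$. With it the family contributes at most $N_0\min(M/N_0,N_0/M)$ to $\sum e^{-t_j^2/16}$.

In both cases we impose the following constraints.

1. The constant $1$ and a basis of $W$, with threshold $0$.
2. Take $2^{-i}$-nets $\mathcal N_i$ for $\nu$ of size at most $C2^{id}$, where $\mathcal N_0$ is one half-space missing the support. Stop at a large level that contains all traces on the support. For each $i\ge1$ impose, with the standard threshold for $M=C2^{id}$, the functions $1_A-1_{A'}$, where $A\in\mathcal N_i$ and $A'$ is a nearest member of $\mathcal N_{i-1}$.

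In case (i) we add one more.

3. The vector $y$ is orthogonal to the top $\lfloor N_0\rfloor$ eigenvectors of the Gram matrix of the vectors $w_i\Phi(z_i)$.

In case (ii), let $\varphi_j$ be $1_{A_j}$ minus its best $\mathcal L^2(\rho)$ approximation from $W$. Choose $i_0$ with $\delta/2<2^{-i_0}\le\delta$, continue the nets at least to this level, and add the following.

4. The function $\sum\varphi_j^2$ with threshold $0$, so that its integral remains $\Lambda$. The at most $N_0$ functions $\varphi_j$ with $\|\varphi_j\|^2_{\mathcal L^2(\nu)}>\Lambda/N_0$ get threshold $0$. The others get the standard one.
5. For each $A\in\mathcal N_{i_0}$, one function $1_A-1_{A_j}$ with $\rho(A\triangle A_j)\le\delta$, with the standard threshold.
6. The indicators of the $O(N^{2d})$ traces of symmetric differences of two half-spaces, with the standard threshold.

The total contribution is at most $n+2+9N_0\le m/16$, so $y$ exists. The successive values of $N$ decrease geometrically and exceed $n$.

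In case (i), chaining with (2.1) and summing over the steps gives
$$\|\rho-\nu\|_{\mathcal H}\lesssim n^{-1/2}\sum_{i\ge1}2^{-i/2}\log_+^{1/2}(C2^{id}/n)\lesssim n^{-\alpha}.$$
The Gram matrix has trace at most $2K^2/N$, and $|y|^2\le N$. So constraint 3 gives $\|\int\Phi\,d(\nu'-\nu)\|^2\lesssim K^2/N$. Summing the norms proves (i).

In case (ii), constraint 6 gives $\nu'(\Gamma)^{1/2}\le\nu(\Gamma)^{1/2}+C(N^{-1}\log N)^{1/2}$ for every symmetric difference $\Gamma$. Hence $\nu(\Gamma)\lesssim\rho(\Gamma)+n^{-1}\log n$ at all steps.

Now write the indicator of a half-space as a sum of links of levels $i>i_0$, one function from constraint 5, one $\varphi_j$, and an element of $W$. By (2.1), one step changes its integral by at most
$$C\sqrt{\frac{\log(1/\eta)}N}\Big(\sqrt\delta+\sqrt{\delta+\frac{\log n}n}+\sqrt{\frac\Lambda n}\Big).$$
Summing over the steps proves (ii). □

### 2.2 Uniform Measure on a Cube

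The half-spaces $A_x$ have bounded slope. For them the uniform measure can be discretized faster than Theorem 1.1 predicts, by using few directions and many thresholds, as in [Pe98]. Let $\omega_Q$ be normalized Lebesgue measure on an axis-parallel cube $Q$, and put
$$\beta=\frac{d+2}{2d+1}>\alpha .$$

**Lemma 2.2 (Cubes)** *For every $k\ge1$ there is a random probability measure $\nu$ on at most $Ck$ points of $Q$ with the following property. Whenever $|x'|\le1$, the error $(\omega_Q-\nu)(A_x)$ is a sum of independent centred variables $Y_i$ with $\sum\|Y_i\|_\infty^2\lesssim k^{-2\beta}$. Moreover $E_{Ck}(\omega_Q)_\infty\lesssim k^{-\beta}\sqrt{\log2k}$.*

**Proof:** By scaling let $Q=[0,1)^d$. Put $M=\lceil k^{2/(2d+1)}\rceil$ and $L=\lceil M^{3/2}\rceil$. Divide $[0,1)^{d-1}$ into $M^{d-1}$ equal cubes $R$. Independently for each $R$, choose uniform $y\in R$ and $t\in[0,1)$, and let $y^*$ be the reflection of $y$ in the centre of $R$. Give equal masses to the points $(y,\frac{i+t}L)$ and $(y^*,\frac{i+t}L)$ for $0\le i<L$.

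The errors in the columns $R\times[0,1)$ are independent and centred. Let $h(z')$ be $x'\cdot z'+x_d$ truncated to $[0,1]$. The $\nu$-mass of $A_x$ in a column is
$$M^{1-d}\big(\tfrac12h(y)+\tfrac12h(y^*)+O(1/L)\big).$$
If $h$ is affine on $R$, the error is $O(M^{1-d}/L)$. For the remaining $O(M^{d-2})$ cubes it is $O(M^{-d})$. The squares sum to $O(M^{-d-2})=O(k^{-2\beta})$.

Each $A_x\cap Q$ lies between two members, differing in volume by at most $1/k$, of a fixed family of $(2k)^{O(1)}$ such sets. Since $\nu\ge0$, Hoeffding's inequality and a union bound give the last assertion. □

## 3 Discrepancy of Singular Measures

Discrepancy is affinely invariant, so concentration on a set of small volume gives no gain by itself. We show instead that $\mu$ remains singular in coordinates built from $\mu$ itself. In Sections 3.1 and 3.2, $\mu$ is a singular probability measure that vanishes on all hyperplanes.

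### 3.1 Pencils of Hyperplanes

The first lemma is in the spirit of the Mackey–Weil theorem on quasi-invariant measures [Mc57]. Its last step uses an observation of Furstenberg [Fu67]: the ratios of consecutive numbers of the form $2^a3^b$ tend to $1$.

**Lemma 3.1 (Three directions)** *Let $t_1+t_2+t_3=0$ be real random variables with nonatomic laws $\lambda_1,\lambda_2,\lambda_3$. Suppose that for $i\ne j$ the law of $(t_i,t_j)$ is absolutely continuous with respect to $\lambda_i\times\lambda_j$. Then $\lambda_1$ is not singular.*

**Proof:** Let $\kappa_x$ be the law of $t_2$ given $t_1=x$. Then $\tau_x\kappa_x$ is the conditional law of $-t_3$. By hypothesis, $x\mapsto\kappa_x$ and $x\mapsto\tau_x\kappa_x$ are measurable maps into separable $\mathcal L^1$ spaces. By Luzin's theorem both are continuous in total variation on a compact $K_1$ with $\lambda_1(K_1)>0.9$. Hence, uniformly for $x,x'\in K_1$ as $x-x'\to0$,
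$$\|\tau_{x-x'}\kappa_x-\kappa_x\|\le\|\tau_x\kappa_x-\tau_{x'}\kappa_{x'}\|+\|\kappa_{x'}-\kappa_x\|\to0 .\tag{3.1}$$
The same holds on a compact $K_2$, with $\lambda_2(K_2)>0.9$, for the laws $\kappa'_y\ll\lambda_1$ of $t_1$ given $t_2=y$.

Alternately delete from $K_1$ the points with $\kappa_x(K_2)<\frac14$ and from $K_2$ those with $\kappa'_y(K_1)<\frac14$, and pass to the intersections. The sets stay compact. The probability that $t_1\in K_1$ and $t_2\in K_2$ drops by at most $\frac14+\frac14$ in total, so it stays positive. We now have $\kappa_x(K_2)\ge\frac14$ on $K_1$ and $\kappa'_y(K_1)\ge\frac14$ on $K_2$.

Put $\Sigma_i=K_i-K_i$. If $t=x-x'\in\Sigma_1$ is small and $j\in\{1,2,3\}$, then (3.1) gives $\kappa_x(K_2+jt)\ge\frac15$. On the other hand $\kappa_x((K_2+jt)\setminus K_2)\to0$ uniformly as $t\to0$, because $K_2$ is closed and $\{\kappa_x:x\in K_1\}$ is compact in total variation. Thus $jt\in\Sigma_2$.

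The same holds with the indices exchanged. So there is $s>0$ such that every $t\in\Sigma_1\cap(0,s)$ satisfies $t\in\Sigma_2$ and $2t,3t\in\Sigma_1$.

The set $K_1$ is infinite, so the closed set $\Sigma_1$ contains arbitrarily small positive numbers. By Furstenberg's observation it contains $(0,s)$, and then so does $\Sigma_2$. By (3.1) for $\kappa'$, the measures $\lambda_1$ and $\tau_t\lambda_1$ are not mutually singular for any small $t>0$. But if a Lebesgue null set $Z$ carried $\lambda_1$, Fubini's theorem would give $\tau_t\lambda_1(Z)=0$ for almost every $t$. □

Let $F$ be a tuple of $d-1$ independent points with law $\mu$. Almost surely they span a $(d-2)$-flat, the *axis* of a pencil of hyperplanes. Choose, measurably in $F$, an affine map $\pi_F$ of $\mathbb R^d$ onto $\mathbb C$ that vanishes on the axis. Off the axis write
$$\pi_F=s_F|\pi_F|e^{i\phi_F},\qquad s_F=\pm1,\quad0\le\phi_F<\pi,$$
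and put
$$u_F(z)=\mu\{\phi_F<\phi_F(z)\}.$$
Under $\mu$, the coordinate $u_F$ is uniform on $[0,1]$. Off the hyperplane $H_F=\pi_F^{-1}(\mathbb R)$, the angle $\phi_F$ is smooth and $u_F$ is continuous. Below, $F,F_1,F_2,\dots$ are independent.

**Lemma 3.2 (Singularity in pencil coordinates)** *Almost surely, the image of $\mu$ under $(u_{F_1},\dots,u_{F_d})$ is singular.*

**Proof:** Suppose not.

**(A) Two systems of coordinates.** Consider the measurable set of $(F_1,\dots,F_d,z)$ for which the image measure has bounded dyadic densities at the image of $z$. Its sections carry exactly the absolutely continuous parts, so it has positive measure. By the Cauchy–Schwarz inequality, the sections for $(F_1,\dots,F_d)$ and $(F_{d+1},\dots,F_{2d})$ meet in positive $\mu$-measure with positive probability.

Write $\phi_i=\phi_{F_i}$. Given $z$ and $v\ne0$, the points $z$, $z+v$ and those of $F$ are almost surely affinely independent, that is, $v\cdot\nabla\phi_F(z)\ne0$. By induction, any $d$ of the gradients $\nabla\phi_i(z)$ are almost surely independent.

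We can therefore fix $F_1,\dots,F_{2d}$ and a small ball, missing all $H_{F_i}$, on which any $d$ of the $\phi_i$ form a smooth bi-Lipschitz chart, and in which the two sections meet in positive measure. Let $\lambda$ be the normalized restriction of $\mu$ to this intersection. Let $\lambda_i$ and $\lambda_J$ be the laws of $\phi_i$ and $(\phi_i)_{i\in J}$ under $\lambda$.

Almost everywhere $\phi_i$ is a function of $u_{F_i}$. Also, a measure that is absolutely continuous with respect to some product measure is so with respect to the product of its own marginals. Hence
$$\lambda_J\ll\prod_{i\in J}\lambda_i\tag{3.2}$$
for $J_0=\{1,\dots,d\}$ and for its complement.

**(B) Relation (3.2) holds for every $J$ of size $d$.** At a given dyadic scale, let $m_i(z)$ be the $\lambda_i$-mass of the dyadic interval containing $\phi_i(z)$. Define $m_J(z)$ likewise with dyadic cubes, and put $Y_J=m_J/\prod_{i\in J}m_i$. By martingale convergence, $Y_J$ has $\lambda$-almost surely a limit in $(0,\infty]$ as the scale shrinks. This limit is almost surely finite exactly when (3.2) holds.

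Each cell of one chart meets boundedly many cells of another. So $\int m_J/m_{J'}\,d\lambda$ is bounded independently of the scale for any two $d$-sets $J,J'$. By Fatou's lemma, applied to the sum of the two factors, the quantity
$$\frac{Y_JY_{J^c}}{Y_{J_0}Y_{J_0^c}}=\frac{m_J}{m_{J_0}}\cdot\frac{m_{J^c}}{m_{J_0^c}}$$
has a finite lower limit almost surely. The denominator on the left has a finite limit, and $Y_{J^c}$ has a positive one. Hence $\lim Y_J<\infty$.

**(C) Reduction to three directions.** Since $\lambda$ is singular, (3.2) shows that some marginal, say $\lambda_1$, is not absolutely continuous. Restricting $\lambda$ further, we may assume that $\lambda_1$ is singular. The relations (3.2) persist.

Condition on $\phi_4,\dots,\phi_{d+1}$ (on nothing if $d=2$). Almost every conditional measure lives on a plane. Under it, the law of $(\phi_i,\phi_j)$ is absolutely continuous with respect to $\lambda_i\times\lambda_j$ for $1\le i<j\le3$. In this plane, $\phi_1,\phi_2,\phi_3$ parametrize three pairwise transversal pencils of lines, with centres $c_1,c_2,c_3$ in the projective plane.

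Locally there are diffeomorphic changes of variable $t_i=g_i(\phi_i)$ with $t_1+t_2+t_3=0$:

* If the centres are not collinear, let $L_i$ be a linear form defining the side of their triangle opposite to $c_i$. Take $t_1=\log|L_2/L_3|$, and cyclically.
* If they lie on a line $L_0=0$, choose forms $L_i$ vanishing at $c_i$, not proportional to $L_0$, with $L_1+L_2+L_3=0$. Take $t_i=L_i/L_0$.

Transversality keeps us off the lines joining the centres, so these functions are well defined. Restrict the conditional measure to a neighbourhood of a point of its support. Then Lemma 3.1 applies, although the law of $t_1$ is singular. This is a contradiction. □

### 3.2 Approximating Half-spaces by a Subspace

For an integer $r\ge2$, take the hyperplanes of the pencil $F$ at the quantiles $0,\frac1r,\dots,\frac{r-1}r$ of $\phi_F$, starting with $H_F$. They cut $\mathbb R^d$ into $2r$ open convex *wedges*. Let $W_F(z)$ be the wedge containing $z$. Opposite wedges form $r$ *double wedges*, each of measure $1/r$. The *cells* of $F_1,\dots,F_m$ are the sets $\bigcap_{i\le m}W_{F_i}(z)$.

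**Lemma 3.3 (Most mass lies in heavy cells)** *Fix $m\ge d$ and $L>0$. Almost surely, the total measure of the cells of measure less than $Lr^{-d}$ tends to $0$ as $r\to\infty$.*

**Proof:** Constants here may depend on $m$. Let $\varepsilon>0$. By Lemma 3.2 there is a compact $K$, missing all $H_{F_i}$, with $\mu(K)>1-\varepsilon$ and with a null image under $u_J=(u_{F_i})_{i\in J}$ for every $d$-set $J$. It suffices to show that $o(r^d)$ cells meet $K$.

Enclose $K$ in a cube. A hyperplane meets $O(r^{d-1})$ cells. Displacing it slightly to both sides shows that it also meets only $O(r^{d-1})$ closures of cells. So we may discard the cells whose closure meets some $H_{F_i}$ or the boundary of the cube.

A remaining cell that meets $K$ is a polytope. Pick one of its vertices. This vertex lies on no axis, hence on at most one hyperplane of each pencil, and so is adjacent to at most $2^m$ cells. It is the unique common point of $d$ hyperplanes from the pencils of some $d$-set $J$.

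The double wedges of these pencils that contain the cell correspond to a closed grid cube of side $1/r$ meeting $u_J(K)$. This grid cube determines the vertex up to $2^d$ choices. A compact null set meets only $o(r^d)$ grid cubes. □

Let $\Pi_{F,r}$ be the orthogonal projection of $\mathcal L^2(\mu)$ onto the span of the functions $g_\Gamma=s_F1_\Gamma$, where $\Gamma$ runs over the double wedges. Write $\Pi_V$ for the projection onto a subspace $V$, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma 3.4 (One subspace for most wedges)** *For every $\varepsilon>0$ and all large $r$ there is a subspace $V$ with $\dim V\le\varepsilon r^d$ and $\mathbb E_F\|\Pi_{F,r}(I-\Pi_V)\|_{HS}^2\le5\varepsilon r$.*

**Proof:** Fix $z$ and $r$. The sets $\{F:z'\notin W_F(z)\}$, indexed by $z'\in\mathbb R^d$, have VC dimension bounded in terms of $d$, because $k$ wedges divide space into $O(k^d)$ classes. The $\varepsilon$-net theorem [HW87] therefore gives $m=m(\varepsilon,d)\ge d$ with the following property. With probability at least $1-\varepsilon$, the sample $F_1,\dots,F_m$ meets each of these sets that has probability above $\varepsilon$. In that event, every $z'$ in the cell of $z$ satisfies $\mathbb P_F(z'\notin W_F(z))\le\varepsilon$.

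Let $V$ be spanned by the indicators of the cells of measure at least $\varepsilon^{-1}r^{-d}$, and let $U$ be the union of the other cells. Approximate $g_\Gamma$ by its cell averages off $U$ and by $0$ on $U$. Draw $z$ from $\mu$, and $z'$ from $\mu$ conditioned on the cell of $z$. Since $\sum g_\Gamma^2=1$,
$$\frac1r\|\Pi_{F,r}(I-\Pi_V)\|^2_{HS}=\sum_\Gamma\operatorname{dist}(g_\Gamma,V)^2\le\frac12\,\mathbb E\sum_\Gamma|g_\Gamma(z)-g_\Gamma(z')|^2+\mu(U).$$
The right side is at most $2\,\mathbb P(z'\notin W_F(z))+\mu(U)$. By Lemma 3.3 and dominated convergence, its mean over $F,F_1,\dots,F_m$ is at most $4\varepsilon+o(1)$. Fix suitable $F_1,\dots,F_m$. □

For $Z=(z_1,\dots,z_d)$ with law $\mu^d$, put
$$\chi(Z;z)=\operatorname{sign}\det(z_1-z,\dots,z_d-z),\qquad A(Z)=\{z:\chi(Z;z)\ge0\}.$$

**Theorem 3.5 (Mean width of half-spaces)** *There are subspaces $W_n\subseteq\mathcal L^2(\mu)$ of dimension at most $n$ with $\mathbb E\operatorname{dist}(1_{A(Z)},W_n)^2=o(n^{-1/d})$.*

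**Proof:** Let $M:\mathcal L^2(\mu)\to\mathcal L^2(\mu^d)$ have kernel $\chi$. We may add the constants to our subspace. So it suffices to show, for each integer $L\ge1$ and all large $r$, that $M$ is within $C(Lr)^{-1/2}$ of an operator of rank at most $5r^d$ in the Hilbert–Schmidt norm.

**(A) One pencil.** For $Z=(F,w)$ we have almost everywhere
$$\chi(F,w;z)=\pm s_F(w)s_F(z)\operatorname{sign}\big(u_F(z)-u_F(w)\big),$$
where the first sign depends only on $F$. Let $M_F$ be the operator on $\mathcal L^2(\mu)$ with this kernel, and put $N_F=(I-\Pi_{F,r})M_F$.

The kernel of $N_F$ is bounded by $2$ and vanishes unless $w$ and $z$ lie in the same double wedge. Hence $\|N_F\|\le2/r$. In the same way, with $R=Lr$, we get $\|M_F(I-\Pi_{F,R})\|_{HS}^2\le4/R$.

Take $V$ from Lemma 3.4, applied with $R$ and $\varepsilon=L^{-d}$. Then $\dim V\le r^d$, and
$$\|N_F(I-\Pi_V)\|_{HS}\le\frac2{\sqrt R}+\frac2r\|\Pi_{F,R}(I-\Pi_V)\|_{HS}.$$
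Since $d\ge2$, this gives
$$\mathbb E_F\|N_F(I-\Pi_V)\|_{HS}^2\lesssim\frac1{Lr}.\tag{3.3}$$

**(B) Moving all $d$ points.** Let $P_i$ act on $\mathcal L^2(\mu^d)$ as $\Pi_{F,r}$ in the variable $z_i$, where $F$ consists of the other points. Put $P=P_1\cdots P_d$ and $\widetilde M=M(I-\Pi_V)$. Since $\chi$ is antisymmetric, (3.3) bounds $\|(I-P_i)\widetilde M\|_{HS}^2$ for every $i$. Telescoping gives
$$\|(I-P)\widetilde M\|_{HS}\lesssim(Lr)^{-1/2}.$$

The modulus of the kernel of $\Pi_{F,r}$ is, in each row, a probability density bounded by $r$. Each variable is replaced once in $P$. So the modulus of the kernel of $P$ is, in each row, a probability density bounded by $r^d$, and $\|P\|_{HS}^2\le r^d$.

By the singular value decomposition, $P=P'+P''$ with $\operatorname{rank}P'\le4r^d$ and $\|P''\|\le\frac12$. Therefore
$$M=M\Pi_V+(I-P'')^{-1}P'\widetilde M+(I-P'')^{-1}(I-P)\widetilde M .$$
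The first two terms have total rank at most $5r^d$. The last has Hilbert–Schmidt norm at most $C(Lr)^{-1/2}$. □

### 3.3 The Discrepancy Bound

**Proof of Theorem 1.4, singular case:** Suppose first that $\mu$ vanishes on hyperplanes. For every half-space $A$ and $0<\delta<1$ we claim
$$\mathbb P\big(\mu(A\triangle A(Z))\le\delta\big)\ge\tfrac12(\delta/d)^d.\tag{3.4}$$
This is a continuous form of a packing estimate going back to [CW89].

To prove it, span $\partial A$ by points $y_1,\dots,y_d$ and replace them by $z_1,\dots,z_d$ one at a time. At step $i$, rotate the current hyperplane about the flat spanned by the current points other than $y_i$, until it has swept measure $\delta/d$. With probability $\delta/d$ the point $z_i$ falls in the swept region. In that case the replacement moves the half-space by at most $\delta/d$. The two orientations of $A(Z)$ are equally likely, which proves (3.4).

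Fix $\eta\le\frac12$ and put $\delta=\eta n^{-1/d}$. Take a maximal family of half-spaces with mutual distances above $\delta/2$. The balls of radius $\delta/4$ around them are disjoint, and by (3.4) each contains $A(Z)$ with probability at least $c\delta^d$.

From each ball pick a half-space $A_j$ whose squared distance from $W_n$ is at most the conditional mean over that ball. We obtain a $\frac34\delta$-net for $\mu$ of size at most $C\delta^{-d}$. By Theorem 3.5,
$$\sum_j\operatorname{dist}(1_{A_j},W_n)^2\le\eta^{-d}\,o(n^{1-1/d}).$$

Fix representatives for a basis of $W_n$, and let $\rho$ be the empirical measure of a large sample from $\mu$. By the ordinary and uniform laws of large numbers, we can arrange that $\|\mu-\rho\|_{\mathcal H}\le1/n$, that the $A_j$ form a $\delta$-net for $\rho$, and that the last estimate holds in $\mathcal L^2(\rho)$. Lemma 2.1(ii) gives
$$\limsup_{n\to\infty}n^\alpha D_{1000n}(\mu)\lesssim\sqrt{\eta\log(1/\eta)} .$$
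Now let $\eta\to0$.

A general singular $\mu$ is the sum of a measure vanishing on hyperplanes and countably many measures $\mu_k$, each carried by a hyperplane. Theorem 1.1 in dimension $d-1$, or the use of quantiles if $d=2$, gives
$$D_n(\mu_k)=O\big(n^{-\frac12-\frac1{2(d-1)}}\big)=o(n^{-\alpha}).$$
Spend half of the atoms on the first summand and finitely many $\mu_k$. Spend the other half on the remainder, using Theorem 1.1. The remainder has arbitrarily small mass, so $n^\alpha D_n(\mu)\to0$. □

## 4 Rates in the Supremum Norm

### 4.1 The Upper Bound

**Proof of Theorem 1.3, first part:** Let $\mu$ be one of the measures from Section 1.3 and let $\varepsilon>0$. Write $\mu$ as the sum of a singular measure, a finite combination of measures $\omega_Q$, and a measure of norm at most $\varepsilon$. Give each summand a third of the atoms. Apply Theorem 1.4 to the positive and negative parts of the first, Lemma 2.2 to the second, and Theorem 1.1 to the third. Then $\limsup n^\alpha E_n(\mu)_\infty\lesssim\varepsilon$. □

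### 4.2 Slowly Approximable Functions

Let $S^d_+=\{\xi\in S^d:\xi_{d+1}>0\}$. For a measure $w$ on $S^d$ put
$$Tw(y)=\int\operatorname{sign}(\xi\cdot y)\,dw(\xi).$$
The next lemma is the usual bump argument for quadrature rules (see [BC14]). A related saturation theorem for quasi-uniform parameters appears in [MX25].

**Lemma 4.1 (Saturation on the sphere)** *Let $w_0\ge0$ be a nonzero absolutely continuous measure on $S^d_+$. There is $c(w_0)>0$ such that*
$$\|T(w-\nu)\|_{\mathcal L^2(S^d)}\ge c(w_0)\,n^{-\alpha}$$
*for every finite measure $w\ge w_0$ on $S^d_+$ and every signed measure $\nu$ on at most $n$ points of $S^d$.*

**Proof:** On spherical harmonics of odd degree $k$, the operator $T$ has an eigenvalue of modulus comparable to $k^{-(d+1)/2}$ [Ru99]. So for smooth odd $G$,
$$\Big|\int G\,d(w-\nu)\Big|\lesssim\|T(w-\nu)\|_2\,\|G\|_{H^{(d+1)/2}}.$$
The measure $w_0$ dominates a positive multiple of surface measure on a compact $K\subset S^d_+$ of positive area. Put $h=c_1n^{-1/d}$, with $c_1$ small in terms of $K$.

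Consider the points of $S^d_+$ farther than $h$ from the equator, from the atoms of $\nu$ and from their antipodes. Mollify the indicator of this set at scale $h/2$, and extend the result to an odd function $G$. Then $G$ vanishes at the atoms, is nonnegative on $S^d_+$, and equals $1$ on at least half of $K$. Its derivatives of order $k$ are $O(h^{-k})$, so $\|G\|_{H^{(d+1)/2}}\lesssim h^{-(d+1)/2}$. The assertion follows. □

**Proof of Theorem 1.4, nonsingular case:** Transfer $\mu$ and $\nu$ to $S^d_+$ by $z\mapsto(z,1)/\sqrt{1+|z|^2}$. The transform $T$ of their difference is bounded by $2\|\mu-\nu\|_{\mathcal H}$. Apply Lemma 4.1 with $w_0$ the absolutely continuous part. □

**Proof of Theorem 1.3, second part:** We may assume $a^*=\sup n^\alpha a_n>0$. Let $w_0$ be the probability measure on $S^d_+$ with density proportional to $\xi_{d+1}$. By symmetry $Tw_0(y)=y_{d+1}$. For $y=(x,1)/\sqrt{1+|x|^2}$ this reads
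$$(1+|x|^2)^{-1/2}=\int\operatorname{sign}(a\cdot x+b)\,dw_0(a,b).$$
So for any $m_k>0$ with $m=\sum m_k<\infty$ and any $R_k>0$, the function
$$f(x)=\sum_{k\ge1}\frac{m_k}{\sqrt{1+R_k^2|x|^2}}$$
is continuous, radial and of finite variation. Dilations preserve the condition $b>0$. Hence for each $k$ we have $f(x/R_k)=Tw(y)$, where $w\ge m_kw_0$ is a measure of mass $m$ on $S^d_+$.

Suppose a network with $n$ units approximates $f(\cdot/R_k)$ within $\varepsilon\le m$ almost everywhere on $R_kB$. Write it there as
$$c_0+\sum_{i\le n}c_i\operatorname{sign}(\xi_i\cdot y),$$
with distinct hyperplanes that meet the open ball. Since $f$ is continuous, the jumps force $|c_i|\le\varepsilon$ for $i\ge1$. Consequently $|c_0|\le(n+2)m$.

Thus the network equals $T\nu$ for a measure with at most $n+1$ atoms and $\|\nu\|\lesssim nm$. The points $\pm y$ with $|x|\le R_k$ cover $S^d$ except for a band of area $O(1/R_k)$, and $T(w-\nu)$ is odd. Lemma 4.1 gives
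$$c\,m_kn^{-\alpha}\le\varepsilon+Cnm\,R_k^{-1/2}.$$
Hence there is $c_2=c_2(d)\in(0,1)$ such that, for any $N_k$, a sufficiently large $R_k$ ensures
$$e_n(f)_\infty\ge c_2m_kn^{-\alpha}\qquad(n\le N_k).$$
This holds whatever the other radii are.

Choose $0=N_0<N_1<\cdots$ with $n^\alpha a_n\le2^{-k}a^*$ for $n>N_k$, and put $m_k=2^{1-k}a^*/c_2$. Then $e_n(f)_\infty\ge a_n$ for $N_{k-1}<n\le N_k$. □

## 5 Rates in $\mathcal L^p$ Spaces

### 5.1 Square Summability

For the upper bound we may assume $2\le p<\infty$. A *block* of side $\ell=2^{-j}$ and size $N$, where $1\le N\le\ell^{-d}$, is a measure
$$b=\rho-\tau_{-\ell v}\rho,\qquad\rho=\sum_Qc_Q\omega_Q,\qquad0\le c_Q\le1/N.$$
Here $v\in\{0,1\}^d$, and $Q$ runs over at most $N$ dyadic cubes of side $\ell$ in $[0,1)^d$. Put $u=N\ell^d\le1$.

**Lemma 5.1 (Blocks)** *There is $\gamma=\gamma(d,p)>0$ such that every block satisfies*
$$E_n(b)_p\lesssim n^{-\alpha}u^\gamma\min(n/N,N/n)^\gamma\qquad(n>0).$$

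**Proof:** We shall take $\gamma\le1/(pd)$. For bounded $n$ the zero measure suffices, since $\|Sb\|_p\lesssim\ell^{1/p}$ by (1.2). So we may assume that $n\ge2$ is an integer, and we may use $Cn$ atoms.

We first show
$$E_{Cn}(b)_p\lesssim n^{-\alpha}\big(\min(n,N)\,\ell^d\big)^{1/(pd)}.\tag{5.1}$$
At arbitrarily small cost, replace $\rho$ by a finitely supported measure on the same cubes. We apply Lemma 2.1(i), after normalization, and approximate $b$ by $\nu-\tau_{-\ell v}\nu$. Put $\Psi(z)=S(\delta_z-\delta_{z-\ell v})\in\mathcal L^2(X)$.

* If $n\le N$, take $\Phi=\Psi$. Then $\|\Phi\|^2\lesssim\ell$.
* If $n>N$, divide each $Q$ into $\lfloor(n/N)^{1/d}\rfloor^d$ equal cubes, and let $W$ be spanned by their indicators. Take $\Phi(z)=\Psi(z)-\Psi(\bar z)$, where $\bar z$ is the centre of the small cube containing $z$. Then $\|\Phi\|^2\lesssim\ell(N/n)^{1/d}$, and $\Psi(\bar z)$ has integral zero against $\rho-\nu$.

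In both cases the error is $O(n^{-\alpha})$ in $\mathcal L^\infty$ and $O\big(n^{-\alpha}(\min(n,N)\ell^d)^{1/(2d)}\big)$ in $\mathcal L^2$. Hölder's inequality gives (5.1). This settles the case $n\le N$.

For $n>N$, also apply Lemma 2.2 with $k=n/N$ independently on all cubes of $b$. For fixed $x$, only the $O(\ell^{1-d})$ cubes touching $\partial A_x$ contribute. Hoeffding's inequality, integrated over $X$, gives
$$E_{Cn}(b)_p\lesssim N^{-1}\ell^{(1-d)/2}(N/n)^\beta\le n^{-\alpha}u^{-1/2}(N/n)^{\beta-\alpha}.$$
Take a geometric mean of this bound and (5.1), with a small weight on the former. □

**Proof of Theorem 1.2, first part:** Let $\mu$ be a signed measure on $Q_0=[0,1)^d$. Let $\mu_j$ be its density averaged over dyadic cubes of side $2^{-j}$, and put $\Delta_j=\mu_j-\mu_{j-1}$. By (1.2), $S\mu_j\to S\mu$ in $\mathcal L^p(X)$.

Define $q\in(0,1)$ by $1/q=1+\gamma/4$. Burkholder's inequality [Bu66] says that $(\sum\Delta_j^2)^{1/2}$ exceeds $t$ on a set of measure at most $C\|\mu\|/t$. With the reverse Minkowski inequality in $\mathcal L^{q/2}$ it gives
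$$\sum_{j\ge1}\|\Delta_j\|_q^2\le\Big\|\Big(\sum_j\Delta_j^2\Big)^{1/2}\Big\|_q^2\lesssim\|\mu\|^2.\tag{5.2}$$

For a cube $Q$ of side $\ell=2^{-j}$, let $v(Q)\in\{0,1\}^d$ be its position in its parent, and let $c_Q=\int_Q\Delta_j$. The coefficients of siblings sum to zero, so
$$\Delta_j=\sum_Qc_Q\big(\omega_Q-\omega_{Q-\ell v(Q)}\big).$$
Treat each position and each sign of $c_Q$ separately. Order the coefficients by decreasing modulus, and group those with ranks in $[2^i,2^{i+1})$, for $0\le i\le jd$.

Each nonempty group is $\pm M_{ij}$ times a block of size $2^i$, where $2^{-i}M_{ij}$ is its largest coefficient in modulus. For this block $u=2^{i-jd}$. Since $|\Delta_j|\ge M_{ij}/u$ on a set of measure $u$,
$$M_{ij}\le u^{-\gamma/4}\|\Delta_j\|_q .$$

Fix $k\ge0$ and put
$$w_{ij}=2^{-(jd-i)-|k-i|}\le2^{-|k-jd|}.$$
Choose $\varepsilon>0$ with $\varepsilon(\alpha+\gamma)\le\gamma/2$, and allow block $(i,j)$ at most $2^kw_{ij}^\varepsilon$ atoms. This uses $O(2^k)$ atoms in all. By Lemma 5.1, the error of the group is at most
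$$C\,2^{-k\alpha}M_{ij}w_{ij}^{\gamma/2}\le C\,2^{-k\alpha}\|\Delta_j\|_q\,w_{ij}^{\gamma/4}.$$
Sum over $i$ and $j$, and treat $\mu_0=\mu(Q_0)\omega_{Q_0}$ by Lemma 2.2. We get
$$2^{k\alpha}E_{C2^k}(\mu)_p\lesssim2^{-k(\beta-\alpha)}\|\mu\|+\sum_{j\ge1}2^{-\gamma|k-jd|/8}\|\Delta_j\|_q .$$
By Young's inequality and (5.2), the squares of the left sides sum to $O(\|\mu\|^2)$. The errors are nonincreasing and $2\alpha=1+1/d$, so this is the required estimate. □

### 5.2 Prescribing the Errors

The converse needs a lower bound with no logarithmic loss and no restriction on the weights. Testing networks against polynomials goes back to Maiorov [Ma99]. In place of counting sign patterns we use linear independence, as in [RBG01], together with the symmetry of a network in its units.

Fix a smooth $\psi$ supported in $(0,1)^d$ with $\int\psi^2=1$. For small $h$, let $Q$ run over the $m\asymp h^{-d}$ grid cubes of side $h$ inside $\frac12B$. Let $\psi_Q$ be $\psi$ transplanted to $Q$ with the same height. For independent uniform signs $\epsilon_Q$ put $f_\epsilon=\sum\epsilon_Q\psi_Q$.

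**Lemma 5.2 (Random bumps)** *There is $c_0=c_0(d)>0$ such that, for all small $h$, all $g_0\in\mathcal L^1(B)$, all $t>0$ and all $n\le c_0h^{-d}$,*
$$\mathbb P\big(e_n(g_0+tf_\epsilon)_1<c_0t\big)\le e^{-m/10}.$$

**Proof:** Fix an absolute constant $\delta\in(0,\frac1{16})$ with $3(16\delta)^{1/8}<\frac12$.

**(A) Test functionals.** Put $\varpi(x)=(1-|x|^2)^{(d-1)/2}$. The tensor-product Jackson operator on $[-1,1]^d$ is linear, produces polynomials of degree $O(D)$, and has uniform error $O(\operatorname{Lip}(g)/D)$. Apply it to $\psi_Q/\varpi$ to obtain $P_Q$. Applying the error bound to all signed sums of these functions gives
$$\sum_Q|P_Q\varpi-\psi_Q|\lesssim\frac1{hD}\quad\text{on }B.$$
Define $L(g)\in\mathbb R^m$ by $L(g)_Q=h^{-d}\int_BgP_Q\varpi\,dx$. For $D=\lceil C_1/h\rceil$ with $C_1$ large,
$$\|L(g)\|_{\ell^1}\lesssim m\|g\|_1,\qquad\|L(f_\epsilon)-\epsilon\|_{\ell^1}\le\delta m.\tag{5.3}$$

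For $\xi=(a,b)\in S^{d-1}\times[-1,1]$, the vector $\Psi(\xi)=L(\vartheta(a\cdot x+b))$ is a polynomial in $\xi$ of degree $O(D)$. To see this, substitute $x=sa+\sqrt{1-s^2}\,y$, with $y$ in the unit ball of $a^\perp$. The weight and the Jacobian together give $(1-s^2)^{d-1}\varpi(y)$. The odd moments in $y$ vanish. The even moments are polynomials in $a$, by polarization of
$$\int(\zeta\cdot y)^{2k}\varpi(y)\,dy=c_k\big(|\zeta|^2-(a\cdot\zeta)^2\big)^k.$$
It remains to integrate a polynomial over $-b\le s\le1$.

**(B) Few polynomials on the image.** Let
$$Y=L(\operatorname{span}_n\mathcal G)=\Big\{\sum_{i\le n}c_i\Psi(\xi_i)\Big\}.$$
We claim that the polynomials of degree at most $m$, restricted to $Y$, form a space of dimension at most $e^{m/100}$ when $c_0$ is small.

Such a polynomial is a symmetric function of the pairs $(c_i,\xi_i)$. It is a combination of products $\prod_ic_i^{k_i}q_i(\xi_i)$ with $\sum k_i\le m$. Here $q_i$ belongs to a fixed basis of the polynomials of degree at most $CDk_i$ on $S^{d-1}\times[-1,1]$. This basis has at most $Cm(k_i+1)^d$ elements.

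After symmetrization, the dimension is at most the number of $n$-element multisets of pairs $(k,q)$ with $\sum k\le m$. For $0<s<1$ and $0<z\le\frac12$, this number is at most
$$s^{-m}z^{-n}\prod_{k\ge0}(1-zs^k)^{-Cm(k+1)^d}\le s^{-m}z^{-n}\exp\Big(2Cmz\sum_{k\ge0}(k+1)^ds^k\Big).$$
Choose $s$ close to $1$, then $z$ small, and then $c_0$ small. This proves the claim.

**(C) Few approximable sign vectors.** Let $\mathcal E$ be the event in the lemma and $Y'=(Y-L(g_0))/t$. If $c_0$ is small, (5.3) provides for each $\epsilon\in\mathcal E$ a point $y^\epsilon\in Y'$ with $\|y^\epsilon-\epsilon\|_{\ell^1}\le2\delta m$.

Let $\mathcal E'$ be a maximal subset of $\mathcal E$ with mutual Hamming distances at least $m/4$. For $\epsilon\in\mathcal E'$ put
$$R_\epsilon(y)=\prod_{Q:\ \epsilon_Qy^\epsilon_Q\ge0}(1+\epsilon_Qy_Q).$$
At most $2\delta m$ indices are omitted, and $R_\epsilon(y^\epsilon)\ge1$.

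Let $\epsilon'\in\mathcal E'$ differ from $\epsilon$. At least $m/8$ factors of $R_\epsilon(y^{\epsilon'})$ have $\epsilon'_Q=-\epsilon_Q$, and thus have modulus $|y^{\epsilon'}_Q-\epsilon'_Q|$. By the inequality of arithmetic and geometric means, their product has modulus at most $(16\delta)^{m/8}$. The other factors contribute at most $2^me^{\delta m}\le3^m$. So $|R_\epsilon(y^{\epsilon'})|<2^{-m}$.

The matrix $(R_\epsilon(y^{\epsilon'}))$ is therefore strictly diagonally dominant, and the $R_\epsilon$ are linearly independent on $Y'$. By (B), $|\mathcal E'|\le e^{m/100}$. A Hamming ball of radius $m/4$ has probability at most $e^{-m/8}$. Hence $\mathbb P(\mathcal E)\le e^{-m/10}$. □

**Proof of Theorem 1.2, second part:** Let $f_j$ be independent random sums of bumps with $h=2^{-j}$, and put $n_j=\lfloor c_02^{jd}\rfloor$. Choose $j_0$ so large that $n_{j_0}\ge1$, that Lemma 5.2 applies for $j\ge j_0$, and that its probability bounds sum to less than $1$. Put $t_{j_0}=a_1/c_0$ and $t_j=a_{n_{j-1}}/c_0$ for $j>j_0$, and let
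$$f=\sum_{j\ge j_0}t_jf_j.$$

With $s=(d+1)/2$, the hypothesis gives $\sum2^{2sj}t_j^2<\infty$. For $i\le j$,
$$|\langle f_i,f_j\rangle_{H^s}|\le\|f_i\|_{H^{2s}}\|f_j\|_{\mathcal L^2(\mathbb R^d)}\lesssim2^{s(i+j)}2^{-s(j-i)}.$$
So $f\in H^s(\mathbb R^d)$ for every choice of signs. In particular $f$ is continuous.

Such functions have finite variation [MSX24]; we recall the argument. Fourier inversion gives $f(x)=c\int_{S^{d-1}}g_a(a\cdot x)\,da$, where $\widehat g_a(t)=|t|^{d-1}\widehat f(ta)$. Here
$$\int\|g_a'\|_2^2\,da\lesssim\|f\|_{H^s}^2,\qquad\int\|g_a\|_\infty\,da\lesssim\|\widehat f\|_1<\infty .$$
Writing $g_a(a\cdot x)=g_a(-1)+\int_{-1}^1g_a'(t)\vartheta(a\cdot x-t)\,dt$ yields (1.1).

Finally, apply Lemma 5.2 to each $f_j$ with $t_j>0$, conditionally on the others. With positive probability $e_{n_j}(f)_1\ge c_0t_j$ for all $j$. By monotonicity, $e_n(f)_1\ge a_n$ for all $n$. □

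## 6 Applications

Theorems 1.2 and 1.3 separate the two kinds of norm already for logarithmic factors.

**Corollary 6.1 (Logarithmic rates)** *A function of finite variation with $e_n(f)_p\ge n^{-\alpha}(\log 2n)^{-s}$ for all large $n$ exists exactly when $s>\frac12$, if $1\le p<\infty$, and exactly when $s>0$, if $p=\infty$.*

By [Sa08, Theorem 2.9], all nondecreasing sigmoidal functions $\sigma$ define the same variation for $1<p<\infty$. Our upper bounds also pass to all of them.

**Corollary 6.2 (General sigmoidal functions)** *Let $\sigma$ be nondecreasing with limits $0$ and $1$, and replace the Heaviside units by $\sigma(a\cdot x+b)$. The upper bound of Theorem 1.2 remains true. The upper bound of Theorem 1.3 remains true for continuous $f$.*

**Proof:** For $p<\infty$, use $\sigma(Nt)\to\vartheta(t)$ for $t\ne0$ and dominated convergence.

For $p=\infty$, let $g$ be a Heaviside network with $n$ units. Choose a unit vector $v$ parallel to none of its hyperplanes, and a random variable $t$ with law $d\sigma$. The function $\mathbb E\,g((1-\kappa)x+\kappa^2tv)$ agrees almost everywhere with a $\sigma$-network with $n+1$ units. Since $f$ is uniformly continuous on $B$ and $g$ is bounded, its error is at most $\|f-g\|_\infty+o(1)$ as $\kappa\to0$. □

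## 7 Conclusion

On the ball in dimension $d\ge2$, no fixed function of finite variation attains the rate $n^{-\alpha}$ for Heaviside networks. For finite $p$ the guaranteed improvement is exactly square summability of $n^\alpha e_n(f)_p$ over dyadic $n$. In the supremum norm this quantity tends to zero, and may do so arbitrarily slowly. Behind the second statement is the fact that a fixed probability measure attains the order in Theorem 1.1 exactly when it has an absolutely continuous part.

The examples are proved for Heaviside units only. We do not know whether the same conditions are sharp for a smooth sigmoidal function, such as the logistic one, with unrestricted weights.
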